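# Testing MCAR via covariances: two moments detect every detectable Gaussian copula alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what the covariance-based MCAR test of Aleksić (2025) misses, and what has to be added so that nothing is missed. The null hypothesis is nonparametric. The alternatives form the Gaussian copula selection model, with unknown margins that may be continuous or discrete. The original covariances reveal every detectable alternative if and only if the response indicators are uncorrelated, and no single transformation of each variable closes the gap in general. Using each variable together with its square closes it completely. We then find, up to constants, the Hellinger distance from each alternative to the whole MCAR hypothesis. It follows that a chi-square test based on two moments and on products of response indicators is rate optimal against each individual alternative, uniformly on compact parameter sets.

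## 1 Introduction

A test of the missing completely at random (MCAR) assumption is usually run in order to justify a simple analysis. It therefore matters which alternatives it overlooks. Some produce exactly the same observed data as an MCAR mechanism, and no test can find them. Others leave a trace that a particular statistic ignores.

### 1.1 Paper aim and structure

Aleksić (2025) tests MCAR through the covariance between a partially observed variable and the response indicator of another variable. This covariance is computed on the cases where the first variable is observed, so under an alternative it is itself subject to selection bias. *Can this bias cancel the signal exactly, while the alternative remains visible to another test? If so, how much must be added to the statistic?* We answer both questions for Gaussian copula selection models.

Subsections 1.2 and 1.3 recall earlier work. Section 2 presents the extended test, its detectable alternatives and its optimality. Section 3 gives two exact examples, and Section 4 concludes. All proofs are in Appendix A.

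### 1.2 Tests of MCAR

Little (1988) compared means across missingness patterns and also considered covariance matrices, as did Kim and Bentler (2002). Yuan et al. (2018) showed that these moments can agree across patterns when MCAR fails. Thus the use of second moments is old, and their sufficiency is false in general.

Li and Yu (2015) and Spohn et al. (2021) avoid this problem by comparing entire distributions, with calibration by resampling.

Berrett and Samworth (2023) proved that the undetectable alternatives are exactly those with *compatible* pattern distributions, and constructed tests of compatibility. Bordino and Berrett (2025) tested the compatibility of covariance matrices, which is a relaxation. Simas et al. (2026) obtained the separation rate $n^{-1/2}$ in total variation on a fixed finite sample space. We show that, for a standard semiparametric class of alternatives, two moments per variable lose nothing relative to full compatibility, in consistency or in rate.

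That class extends the model of Heckman (1979). Bojinov et al. (2020) used Gaussian copulas to diagnose missingness, and Feldman et al. (2024) studied the model below for imputation with auxiliary quantiles. Slow rates in normal selection models are known from Rotnitzky et al. (2000). There the normal shape of the data distribution supplies the information, whereas our null hypothesis leaves that distribution free.

### 1.3 Original test

We observe $n$ independent copies of $(Y^{(1)},\dots,Y^{(d)})$, where $d=p+q\ge2$. The first $q\geq 1$ variables are incomplete, with response indicators $R=(R^{(1)},\dots,R^{(q)})$. For the $p$ complete variables, put $R^{(u)}\equiv1$. A *pair* is an index $(u,v)$ with $u\le d$, $v\le q$ and $u\ne v$.

For nonempty $S\subset\{1,\dots,q\}\setminus\{u\}$, let $R^{(S)}=\prod_{v\in S}R^{(v)}$ and
$$\sigma_k(u,S)=\mathbf{Cov}\big((Y^{(u)})^k,R^{(S)}\,\big|\,R^{(u)}=1\big).$$
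We write $\sigma_k(u,v)$ when $S=\{v\}$. All these covariances vanish under MCAR.

The statistic $A_n''$ of Aleksić (2025), which extends that of Aleksić (2024), is a quadratic form in estimates of $\mathbf P\{R^{(u)}=1\}\sigma_1(u,v)$. Its null limit is $\chi^2_{pq+q(q-1)}$. Aleksić also suggests transforming the variables when nonlinear dependence is expected.

## 2 Extended test

### 2.1 The statistics

For $k\in\{1,2\}$, let
$$\hat\psi_i^{(u,k,S)}=R_i^{(u)}\big((Y_i^{(u)})^k-\hat\mu_{u,k}\big)\big(R_i^{(S)}-\hat\kappa_{u,S}\big),$$
where $\hat\mu_{u,k}$ and $\hat\kappa_{u,S}$ are the means of $(Y^{(u)})^k$ and $R^{(S)}$ over the cases with $R^{(u)}=1$. Collect the entries with $|S|=1$ in a vector $\hat\psi_i$, and define
$$T_n=\frac1n\sum_{i=1}^n\hat\psi_i,\qquad \hat\Omega=\frac1n\Big(\mathrm{Id}+\sum_{i=1}^n\hat\psi_i\hat\psi_i^T\Big),\qquad Q_n=nT_n^T\hat\Omega^{-1}T_n .$$
The identity matrix only ensures invertibility. Up to the factor $(n-1)/n$, the entries of $T_n$ with $k=1$ are those used by $A_n''$. Let $Q_n^*$ be the same statistic built from all sets $S$.

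**Theorem 1.** *Assume finite fourth moments and positive response probabilities.*

*(a) Suppose that the data are MCAR, that all patterns have positive probability, and that the $2d$ variables $(Y^{(u)})^k$ have a nonsingular covariance matrix. Then*
$$Q_n\overset D\to\chi^2_{2pq+2q(q-1)},\qquad Q_n^*\overset D\to\chi^2_{2p(2^q-1)+2q(2^{q-1}-1)}.$$

*(b) If one of the covariances used by either statistic is nonzero, that statistic tends to infinity in probability.*

This routine result is proved in Subsection A.1. The substance lies in deciding when part (b) applies.

### 2.2 Detectable alternatives

From now on, we consider the model
$$Y^{(u)}=g_u(W_u),\quad u\le d,\qquad\qquad R^{(v)}=I\{Z_v\le c_v\},\quad v\le q. \tag{1}$$
Here $(W,Z)$ is a nonsingular Gaussian vector with standard normal coordinates, and $c_v\in\mathbb R$. The unknown functions $g_u$ are nondecreasing. Each $Y^{(u)}$ has a finite fourth moment and is not concentrated on two points.

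The model includes probit missingness driven by the latent scores of other variables, noisy self-censoring, and shared latent causes of nonresponse. Put
$$b_{uv}=\mathbf{Cov}(W_u,Z_v),\qquad \rho_{uv}=\mathbf{Cov}(Z_u,Z_v),$$
with the convention $b_{uu}=\rho_{uv}=0$ for $u>q$. The data are MCAR exactly when the $d\times q$ matrix $B=(b_{uv})$ is zero.

Let $\theta$ consist of the thresholds and the correlation matrix of $(W,Z)$, and let $P_\theta$ be the law of one observed case. Let $\mathcal P_0$ be the set of observed-data laws of *all* MCAR mechanisms, including those outside (1). We call $\theta$ *detectable* if $P_\theta\notin\mathcal P_0$.

The key fact is that selection can bend the dependence between a variable and another indicator, but cannot make it oscillate.

**Lemma 1.** *Fix a pair $(u,v)$. If $b_{uv}=b_{uu}\rho_{uv}=0$, the equation*
$$\mathbf P\{R^{(v)}=1\mid R^{(u)}=1,\,W_u=w\}=\mathbf P\{R^{(v)}=1\mid R^{(u)}=1\}$$
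*holds for all $w$. Otherwise it has at most two solutions.*

The proof is in Subsection A.2. The lemma leads to our first main result, proved in Subsection A.3.

**Theorem 2.** *In model (1), the following are equivalent:*

1. *$P_\theta\in\mathcal P_0$;*
2. *$\sigma_1(u,v)=\sigma_2(u,v)=0$ for all pairs;*
3. *$b_{uv}=0$ and $b_{uu}\rho_{uv}=0$ for all pairs.*

*In particular, the $Q_n$-based test is consistent against every detectable alternative in the model.*

**Remark 1.** The covariance of $R^{(u)}$ and $R^{(v)}$ has the sign of $\rho_{uv}$. If each response indicator is correlated with at least one other, condition 3 therefore reduces to $B=0$. Then $Q_n$ detects *every* departure from MCAR in (1), without any complete variable or knowledge of the margins.

Correlated indicators have the opposite effect on the original test. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Phi_2$ be the bivariate normal distribution function. Define
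$$m(a,c,\rho)=\frac{\phi(a)\Big[\frac{\Phi_2(a,c;\rho)}{\Phi(a)}-\Phi\Big(\frac{c-\rho a}{\sqrt{1-\rho^2}}\Big)\Big]}{\phi(c)\,\Phi\Big(\frac{a-\rho c}{\sqrt{1-\rho^2}}\Big)}.$$
This smooth function vanishes at $\rho=0$. Set $m_{uv}=m(c_u,c_v,\rho_{uv})$ for $u\le q$, and $m_{uv}=0$ otherwise.

**Theorem 3.** *Fix the margins in model (1).*

*(a) If the response indicators are uncorrelated, every detectable alternative has $\sigma_1(u,v)\ne0$ for some pair.*

*(b) Fix the thresholds and the correlation matrices of $W$ and of $Z$. For all sufficiently small $b_{11},\dots,b_{qq}$, the other entries of $B$ can be chosen so that $\sigma_1(u,v)=0$ for all pairs. The resulting alternative is detectable whenever $b_{uu}\rho_{uv}\ne0$ for some pair. For normal margins, and without any smallness condition, $\sigma_1(u,v)=0$ if and only if $b_{uv}=m_{uv}b_{uu}$.*

*(c) Let $q\ge2$, and let $t_1,\dots,t_d$ be any functions with $\mathbf E\,t_u(Y^{(u)})^2<\infty$. There is a detectable alternative under which each $t_u(Y^{(u)})$ has the same mean in all patterns where it is observed.*

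The proof is in Subsection A.4. By Theorem 2 and part (c), the smallest sufficient number of functions per variable is exactly two.

### 2.3 Optimality

Let $d_H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ be the Hellinger distance. The difficulty of detecting $\theta$ is governed by
$$H=H(\theta)=\inf_{P\in\mathcal P_0}d_H(P_\theta,P).$$
The signals available to $Q_n$ and $Q_n^*$ are
$$\Delta=\max_{k\le2,\,(u,v)}|\sigma_k(u,v)|,\qquad \Delta^*=\max_{k\le2,\,u,\,S}|\sigma_k(u,S)|.$$
Write $\mu_u(r)=\mathbf E(W_u\mid R=r)$, and let $\mathbf 1$ be the complete pattern. Put
$$L=\max_{u,\ r\text{ observing }u}|\mu_u(r)-\mu_u(\mathbf 1)|,\qquad M=\max_{(u,v)}|b_{uv}-m_{uv}b_{uu}|,\qquad D=\max_{(u,v)}b_{uu}^2|\rho_{uv}|.$$

Fix the dimension, the margins, and a compact set $\Theta$ of parameters with nonsingular correlation matrices. Constants in $\lesssim$ and $\asymp$ depend only on these. The set $\Theta$ may contain MCAR points and undetectable alternatives.

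The next lemma, proved in Subsection A.5, shows that the patterns differ on the latent scale by a shift and a small remainder.

**Lemma 2.** *Let $O$ be the set of variables observed in pattern $r$. On $\Theta$,*
$$d_H\Big(\mathcal L\big(W_O-\mu_O(r)\mid R=r\big),\ \mathcal L\big(W_O-\mu_O(\mathbf 1)\mid R=\mathbf 1\big)\Big)\lesssim M^2+D .$$
*Moreover, $M\lesssim L\lesssim M+\sqrt D$. If $q\le2$, then $L\asymp M$.*

This yields our second main result, proved in Subsection A.6.

**Theorem 4.** *On $\Theta$,*
$$H\asymp\Delta^*\asymp L+D,\qquad\qquad \Delta\asymp M+D .$$
*Consequently $H^2\lesssim\Delta\lesssim H$, and $\Delta\asymp H$ if $q\le2$.*

**Corollary 1.** *Let $\theta_n\in\Theta$ and $0<\alpha<1$.*

*(a) Every level $\alpha$ test of MCAR has power at most $\alpha+\sqrt n\,H(\theta_n)$.*

*(b) The power of the $Q_n^*$-based test tends to one whenever $\sqrt n\,H(\theta_n)\to\infty$. The same holds for $Q_n$ if $q\le2$.*

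*(c) Suppose that $\min_{u\le q}\max_{v\ne u}|\rho_{uv}|$ is bounded away from zero. Then both tests have power tending to one whenever $n^{1/4}\|B_n\|\to\infty$. Already for $q=2$, no test achieves this at a faster rate.*

The proof is in Subsection A.7. Thus $(L+D)^{-2}$ is the order of the sample size needed to detect a given alternative. The statistic $Q_n^*$ attains it, and even a test designed with knowledge of $\theta$ and of the margins cannot improve on it.

## 3 Exact examples

### 3.1 An alternative missed by the original test

Take $p=0$, $q=2$, $Y=W$, $c_1=c_2=0$ and $\rho_{12}=1/2$, so that $m_{12}=1/3$. Let $b_{11}=\beta$ and $b_{12}=\beta/3$, where $0<\beta^2<27/28$. Let $W_2$ be independent of all other latent variables.

By (A.2) below, $Y^{(1)}$ has mean $-\beta\sqrt{2/\pi}$ in both patterns where it is observed. Its two variances differ by $\beta^2/(\pi\sqrt3)$. For $\beta=0.9$ the values are as follows.

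| Cases | Mean of $Y^{(1)}$ | Variance of $Y^{(1)}$ |
|---|---|---|
| Whole population | 0 | 1 |
| $R=(1,1)$ | −0.718 | 0.534 |
| $R=(1,0)$ | −0.718 | 0.385 |

The complete-case mean is biased by 0.72 standard deviations, yet all the mean differences targeted by Little's test and by $A_n''$ are zero.

The null variance formula of $A_n''$, estimated from available cases, weights the two variances by $2/3$ and $1/3$. The true variance of the covariance estimate reverses these weights. Hence $A_n''\overset D\to\omega N_1^2+N_2^2$, where $N_1,N_2$ are independent standard normal variables and $\omega\approx0.898$. The limiting power of the original test is therefore *below* its nominal level, while $Q_n$ is consistent.

### 3.2 An alternative for which products of indicators matter

Take $q=3$, zero thresholds, and $\rho_{uv}=1/2$ for distinct $u,v\le3$. Let the first row of $B$ be $\beta(1,1/3,1/3)$, and let the other rows be zero. Then $M=0$ and $D=\beta^2/2$.

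Gaussian integration by parts gives $\mathbf E(W_1I\{R=r\})=-\sum_vb_{1v}\,\partial\mathbf P\{R=r\}/\partial c_v$. With $t=\arcsin(1/3)/(2\pi)$, the values of $-\mu_1(r)/(\beta\phi(0))$ for $r=111,110,100$ are
$$\tfrac53+\tfrac{20}3t\approx2.027,\qquad 3-20t\approx1.918,\qquad 1+20t\approx2.082 .$$
Thus $H\asymp|\beta|$ and $\Delta\asymp\beta^2$, so the bound $H^2\lesssim\Delta$ is sharp. Pairs of variables and indicators suffice for consistency, but not always for the optimal rate.

## 4 Conclusion and outlook

Correlated response indicators allow selection bias to cancel the covariances of the original test. They also make self-censoring detectable. In model (1), adding squares recovers every detectable alternative, and adding products of indicators recovers the optimal rate.

The null limit does not require model (1), but the power guarantees do. They are asymptotic and concern fixed dimension. We have not studied finite-sample calibration, and $Q_n^*$ is practical only for small $q$. It remains open whether products of a bounded number of indicators attain the optimal rate for every $q$, and what happens for other links and copulas.

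## Appendix A: Proofs

When a pair is fixed, we write
$$(W,U,V)=(W_u,Z_u,Z_v),\quad (a,c)=(c_u,c_v),\quad(\beta,\gamma,\rho)=(b_{uu},b_{uv},\rho_{uv}),\quad g=g_u .$$
For $u>q$, take $U$ to be an independent standard normal variable and $a=0$. Let
$$\kappa=\mathbf P\{V\le c\mid U\le a\},\qquad \zeta=I\{U\le a\}\big(I\{V\le c\}-\kappa\big),\qquad h(w)=\mathbf E(\zeta\mid W=w).$$
Then
$$\mathbf Eh(W)=0,\qquad \mathbf E\big[h(W)g(W)^k\big]=\Phi(a)\,\sigma_k(u,v). \tag{A.1}$$

Put $K(x,y)=\Phi_2(x,y;\rho)-\kappa\Phi(x)$, and evaluate its derivatives at $(a,c)$. We have $K_y>0$ and $m:=m(a,c,\rho)=-K_x/K_y$. Exponential tilting gives $\mathbf E(\zeta e^{tW-t^2/2})=K(a-\beta t,c-\gamma t)$. Therefore, with $\ell=\gamma-m\beta$,
$$\mathbf E(\zeta W)=-K_y\ell,\qquad \mathbf E(\zeta W^2)=\beta^2K_{xx}+2\beta\gamma K_{xy}+\gamma^2K_{yy}. \tag{A.2}$$

### A.1 Proof of Theorem 1

Define $\psi_i$ like $\hat\psi_i$, with population conditional means in place of sample means. Its entries have expectations $\mathbf P\{R^{(u)}=1\}\sigma_k(u,S)$. An entry of $T_n$ differs from the corresponding average of the $\psi_i$ by at most $|\hat\mu_{u,k}-\mu_{u,k}||\hat\kappa_{u,S}-\kappa_{u,S}|=O_P(1/n)$. Expanding the products and applying the law of large numbers gives $\hat\Omega\overset P\to\Omega=\mathbf E\psi\psi^T$.

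Under MCAR, $\mathbf E\psi=0$. For any vector $x$,
$$x^T\psi=\sum_{u,k}\big((Y^{(u)})^k-\mu_{u,k}\big)\chi_{u,k},\qquad\chi_{u,k}=R^{(u)}\sum_Sx_{u,k,S}\big(R^{(S)}-\kappa_{u,S}\big).$$
Conditioning on $R$ shows that $x^T\Omega x=0$ forces every $\chi_{u,k}$ to vanish almost surely. Distinct monomials are linearly independent on a binary cube, so $x=0$. The central limit theorem and Slutsky's theorem give (a).

Under any law,
$$Q_n\ge n|T_n|^2/\operatorname{tr}\hat\Omega,\qquad T_n=\mathbf E\psi+O_P(n^{-1/2}),\qquad \operatorname{tr}\hat\Omega=O_P(1), \tag{A.3}$$
and likewise for $Q_n^*$. This gives (b). By the inequalities of Chebyshev and Markov, (A.3) is uniform when fourth moments are bounded above and response probabilities are bounded below. ∎

### A.2 Proof of Lemma 1

The solutions are the zeros of $h$. If $\beta=\gamma=0$, then $W$ is independent of $\zeta$. If $\gamma=\rho=0$, then $V$ is independent of $(W,U)$. In both cases $h\equiv0$. Assume that neither holds.

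Write $\mathbf E(W\mid U,V)=\tau G_1$, where $0<\tau<1$ and $G_1$ is standard normal. Complete $G_1$ to an orthonormal basis $G_1,G_2$ of the span of $U,V$, so that
$$U=u_1G_1+u_2G_2,\qquad V=v_1G_1+v_2G_2 .$$
Choose the sign of $G_2$ so that $u_2\ge0$. Replacing $(V,c)$ by $(-V,-c)$ only changes the sign of $\zeta$, so we may also assume $v_2\ge0$.

We claim that $f(s)=\mathbf E(\zeta\mid G_1=s)$ is not almost everywhere zero and changes sign at most twice. When defined, let $x(s)=(a-u_1s)/u_2$ and $y(s)=(c-v_1s)/v_2$.

- If $u_2=0$, then $v_1\ne0$, since otherwise $\gamma=\rho=0$. Hence $f(s)=I\{u_1s\le a\}(\Phi(y(s))-\kappa)$ satisfies the claim.
- If $v_2=0$, then $f(s)=\Phi(x(s))(I\{v_1s\le c\}-\kappa)$ satisfies the claim.
- If $u_2,v_2>0$, then $f=\min\{\Phi(x),\Phi(y)\}-\kappa\Phi(x)$. Since $0<\kappa<1$, this has the same sign as $k=\Phi(y)-\kappa\Phi(x)$.

In the last case, the slopes $x',y'$ are distinct because $|\rho|<1$. If $x'y'\le0$, then $k$ is strictly monotone. If $x'y'>0$, the equation $k'=0$ says that $x(s)^2-y(s)^2$ equals a constant, so it has at most two roots. Also, $k$ tends to zero at one end of the line. By Rolle's theorem, $k$ has at most two zeros. This proves the claim.

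We finish with the classical variation-diminishing argument for the Gaussian kernel (Karlin, 1968). Since $G_2$ is independent of $(G_1,W)$, we have $h(w)=\mathbf E(f(G_1)\mid W=w)$. This equals a positive analytic function times $\Lambda(\tau w/(1-\tau^2))$, where
$$\Lambda(z)=\int e^{zs}f(s)e^{-s^2/(2(1-\tau^2))}\,ds .$$
By the claim, there is a nonzero polynomial $P$ of degree at most two, with only real roots, such that $Pf\ge0$. Thus $P(d/dz)\Lambda>0$ everywhere. By Rolle's theorem, each factor $d/dz-s_j=e^{s_jz}(d/dz)e^{-s_jz}$ lowers the number of zeros by at most one. Hence $\Lambda$ has at most two zeros. ∎

### A.3 Proof of Theorem 2

We use a standard observation on Chebyshev systems.

**(C)** *If $f\in L^2(\phi)$ is real analytic, is not identically zero, and changes sign at most twice, then $\mathbf E[f(W)g(W)^k]\ne0$ for some $k\in\{0,1,2\}$.*

Indeed, let $w_j$ be the points where $f$ changes sign. Since $g$ is nondecreasing, $f(W)\prod_j(g(W)-g(w_j))$ has constant sign. It is nonzero with positive probability, because the zeros of $f$ are isolated and $g(W)$ is not concentrated on two points. Its expectation is therefore nonzero, which proves (C).

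The implication 1 ⇒ 2 holds because the covariances depend only on the observed-data law. The implication 2 ⇒ 3 follows from (A.1), Lemma 1 and (C) applied to $h$.

Assume 3, and let $F=\{u:b_{uu}\ne0\}$. The variables $Z_u$, $u\in F$, are independent of each other and of the rest of $Z$. Moreover, $W_u=b_{uu}Z_u+\epsilon_u$ for $u\in F$ and $W_u=\epsilon_u$ otherwise, where the vector $\epsilon$ is independent of $Z$.

Define $W'$ by replacing each $Z_u$, $u\in F$, with an independent draw from $\mathcal L(Z_u\mid Z_u\le c_u)$. For a pattern $r$ with observed set $O$, the law of $W_O$ given $R=r$ is the law of $W'_O$. Masking $(g_u(W'_u))_u$ by an independent copy of $R$ therefore produces $P_\theta$. This proves 1.

Consistency follows from Theorem 1(b). ∎

### A.4 Proof of Theorem 3

(a) All $\rho_{uv}$ vanish, so by Theorem 2 a detectable alternative has $\gamma\neq0$ for some pair. The vector $(W-\gamma V,U)$ is nonsingular and independent of $V$. As $g$ is monotone and nonconstant, $\mathbf E(g(W)\mid U\le a,V=y)$ is strictly monotone in $y$. Hence $\sigma_1(u,v)\ne0$.

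(b) Given $W=w$, the vector $(U,V)$ has mean $(\beta w,\gamma w)$, variances $1-\beta^2$ and $1-\gamma^2$, and covariance $\rho-\beta\gamma$. The first derivatives of $h(w)$ in $(\beta,\gamma)$ are therefore locally $O(1+|w|)$, and $\partial_\gamma h(w)=-K_yw$ at the origin.

It follows that $\mathbf E[h(W)g(W)]$ is continuously differentiable in $(\beta,\gamma)$. At the origin it vanishes, and its $\gamma$-derivative is $-K_y\mathbf E[Wg(W)]\ne0$. The implicit function theorem gives a small root $\gamma$ for every small $\beta$.

Apply this separately to each pair. The full correlation matrix remains positive definite because $B$ is small. Detectability follows from Theorem 2, and the statement on normal margins follows from (A.2).

(c) Let all latent correlations vanish except
$$b_{11}=\tfrac12,\qquad (b_{12},\rho_{12})=\tfrac14(\cos\varphi,\sin\varphi),$$
and take $c_2=0$. The correlation matrix is strictly diagonally dominant, and Theorem 2 shows that each of these alternatives is detectable.

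Adding $\pi$ to $\varphi$ amounts to replacing $R^{(2)}$ by $1-R^{(2)}$. So the continuous function $\varphi\mapsto\mathbf{Cov}(t_1(Y^{(1)}),R^{(2)}\mid R^{(1)}=1)$ has a zero. At that zero the pattern means of $t_1(Y^{(1)})$ agree, since they depend on the pattern only through $R^{(2)}$. Every other variable is independent of $R$. ∎

### A.5 Proof of Lemma 2

Let $C=\mathbf{Cov}(Z)$ and $A=BC^{-1}$, so that $W=AZ+\epsilon$ with $\epsilon$ nonsingular and independent of $Z$. We keep the thresholds and the law of $\epsilon$ fixed, and vary $A$ and $C$. Let $f_r$ and $f_{\mathbf 1}$ be the two centered densities in the lemma, and put $G(A,C)=\sqrt{f_r}-\sqrt{f_{\mathbf 1}}$.

*Smoothness.* The density $f_r(x)$ is an integral, over a fixed orthant in $z$, of the exponential of a quadratic polynomial in $(x,z)$. The coefficients are smooth in the parameters. Hence any derivative of $f_r$ in $(x,A,C)$, divided by $f_r$, is a conditional expectation of a polynomial. By Jensen's inequality, each moment of such a ratio is bounded on compact parameter sets.

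Every derivative of $\sqrt{f_r}$ is $\sqrt{f_r}$ times a polynomial in these ratios, so it has bounded $L^2$ norm. The same holds for $f_{\mathbf 1}$. In particular,
$$\text{shifting either density by $y$ moves it by $O(|y|)$ in $d_H$.} \tag{A.4}$$

*Two interpolations.* Let $\bar\rho_u=\max_{v\ne u}|\rho_{uv}|$, with an empty maximum equal to zero. For $s\in[0,1]^q$, let $C(s)$ have unit diagonal and off-diagonal entries $s_us_v\rho_{uv}$. Since
$$C(s)=\operatorname{diag}(s)\,C\operatorname{diag}(s)+\mathrm{Id}-\operatorname{diag}(s)^2,$$
its least eigenvalue is at least that of $C$.

For $S\subset\{1,\dots,q\}$, let $A_S$ have entries $b_{uu}$ at the positions $(u,u)$ with $u\le q$ and $u\notin S$, and zeros elsewhere. We have $A-A_\emptyset=(B-A_\emptyset C)C^{-1}$. The matrix $B-A_\emptyset C$ has zero diagonal and other entries $b_{uv}-b_{uu}\rho_{uv}$. As $|m_{uv}|\lesssim|\rho_{uv}|$ and $|b_{uu}\rho_{uv}|\le\sqrt D$,
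$$\|A-A_S\|\lesssim M+\sqrt D+\max_{u\in S}|b_{uu}|. \tag{A.5}$$

The fundamental theorem of calculus, applied in each coordinate of $s$, gives
$$G(A,C)=\sum_S\int_{[0,1]^S}\partial_SG(A,C(s))\big|_{s_{S^c}=0}\,ds_S,\qquad \partial_S=\prod_{u\in S}\frac{\partial}{\partial s_u}. \tag{A.6}$$
Fix $S$, take $s_{S^c}=0$, and put $\mathcal G(t,s)=G(A_S+t(A-A_S),C(s))$.

*Vanishing to second order.* Let $F=\{u\in O:u\le q,\ u\notin S\}$. Under $C(s)$, the vectors $Z_F$ and $Z_{F^c}$ are independent. They remain independent given either $R=r$ or $R=\mathbf 1$, and $Z_F$ has the same law in the two cases.

The rows of $A_S$ indexed by $O$ vanish outside the columns $F$. Thus, under either pattern, the centered vector $W_O$ has the form $\xi_t+t\xi'$. Here $\xi_t$, built from $Z_F$ and $\epsilon_O$, has a smooth density $p_t$ common to both patterns. The vector $\xi'$, built from $Z_{F^c}$, is independent of $\xi_t$ and has mean zero.

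The density $\mathbf Ep_t(x-t\xi')$ and its first $t$-derivative at $t=0$ are therefore the same for both patterns. Hence $\mathcal G(0,s)=\partial_t\mathcal G(0,s)=0$ for all $s_S$, and
$$\partial_S\mathcal G(1,s)=\int_0^1(1-t)\,\partial_t^2\partial_S\mathcal G(t,s)\,dt .$$

By the chain rule, every term of $\partial_t^2\partial_S\mathcal G$ contains two entries of $A-A_S$. For each $u\in S$ it also contains a factor $\rho_{uv}$, although one such factor may serve two indices. By smoothness and (A.5), with an empty minimum equal to one,
$$\|\partial_S\mathcal G(1,s)\|_2\lesssim\Big(M^2+D+\max_{u\in S}b_{uu}^2\Big)\min_{u\in S}\bar\rho_u\lesssim M^2+D .$$
Summing in (A.6) proves the first assertion.

*Comparison of $L$ and $M$.* The quantity $\mathbf E(\zeta W_u)$ is a contrast, with bounded coefficients, of the means of $W_u$ in patterns observing $u$. So (A.2) gives $M\lesssim L$.

Conversely, let $z=\mathbf E(Z\mid R=r)-\mathbf E(Z\mid R=\mathbf 1)$, so that $\mu(r)-\mu(\mathbf 1)=Az$. If $u\le q$ and $r_u=1$, the smooth function $z_u$ vanishes when $C$ is replaced by $C(s)$ with $s_u=0$ and all other coordinates equal to one. Hence $|z_u|\lesssim\bar\rho_u$. Together with (A.5) for $S=\emptyset$, this gives $L\lesssim M+\sqrt D$.

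Finally, let $q\le2$. An incomplete variable is observed in at most two patterns, and its mean difference is $O(M)$ by (A.2). For a complete variable, the corresponding row of $B$, and hence of $A$, is $O(M)$. So $L\lesssim M$. ∎

### A.6 Proof of Theorem 4

Steps 1–3 concern a fixed pair. They show that
$$|\sigma_1(u,v)|+|\sigma_2(u,v)|\asymp\eta:=|\ell|+\beta^2|\rho|, \tag{A.7}$$
which gives $\Delta\asymp M+D$.

*Step 1: the upper bound.* Let $f_1$ and $f_0$ be the densities of $W$ given $\{U\le a,V\le c\}$ and $\{U\le a,V>c\}$. Both are $\lesssim\phi$, and $h\phi=\Phi(a)\kappa(1-\kappa)(f_1-f_0)$. Therefore $\|h\|_{L^2(\phi)}\lesssim d_H(f_1,f_0)$.

Apply Lemma 2 and (A.4) to the model with selection variables $U,V$, first latent variable $W$, and an independent second latent variable. In that model $L\asymp M=|\ell|$ and $D=\beta^2|\rho|$. We obtain
$$\|h\|_{L^2(\phi)}\lesssim\eta . \tag{A.8}$$
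The upper bound in (A.7) follows from (A.1) and the Cauchy–Schwarz inequality.

*Step 2: the lower bound for normal margins.* Let $J=K_{xx}+2mK_{xy}+m^2K_{yy}$, a smooth function of $(a,c,\rho)$. By (A.2), $\mathbf E(\zeta W^2)=\beta^2J+O(|\ell|)$.

If $\rho\ne0$, then $J\ne0$. Otherwise, a small $\beta\neq0$ and $\gamma=m\beta$ would make $h$ orthogonal to $1,w,w^2$, contradicting Lemma 1 and (C).

Near $\rho=0$, put $\lambda=\phi(a)/\Phi(a)$. Up to errors $O(\rho^2)$,
$$\kappa=\Phi(c)+\rho\phi(c)\lambda,\qquad m=\rho\lambda(a+\lambda),\qquad K_{xx}=\rho\phi(a)\phi(c)\big(a(a+\lambda)-1\big).$$
Also $K_{xy}=\phi(a)\phi(c)+O(\rho)$. Hence
$$J=\rho\,\phi(a)\phi(c)\big[(a+\lambda)(a+2\lambda)-1\big]+O(\rho^2).$$
Sampford (1953) proved that $(\nu-x)(2\nu-x)>1$ for all real $x$, where $\nu=\phi(x)/(1-\Phi(x))$. Taking $x=-a$ shows that the bracket is positive.

So $J/\rho$ extends to a continuous function without zeros, and $|J|\asymp|\rho|$ on compact sets. Together with (A.2), this gives
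$$|\mathbf E[h(W)W]|+|\mathbf E[h(W)W^2]|\gtrsim\eta . \tag{A.9}$$

*Step 3: arbitrary margins.* Suppose the lower bound in (A.7) fails. Then there are parameters with $\eta_j>0$ and $\mathbf E[h_j(W)g(W)^k]/\eta_j\to0$ for $k=0,1,2$.

By compactness, there is $\tau\in(0,1)$ such that replacing $(\beta_j,\gamma_j)$ by $(\beta_j,\gamma_j)/\tau$ leaves the $3\times3$ correlation matrices uniformly nonsingular. Let $h_j^\circ$ correspond to these new parameters. Then $h_j=\mathcal Uh_j^\circ$, where
$$\mathcal Uf(w)=\mathbf Ef\big(\tau w+\sqrt{1-\tau^2}N\big),\qquad N\sim\mathcal N(0,1).$$
The operator $\mathcal U$ is bounded on $L^2(\phi)$, and its values are real analytic. For fixed $w$, the functional $f\mapsto\mathcal Uf(w)$ is bounded, because the ratio of the $\mathcal N(\tau w,1-\tau^2)$ density to $\phi$ is bounded.

By (A.8), the sequence $h_j^\circ/\eta_j$ is bounded in $L^2(\phi)$, so it has a weakly convergent subsequence. Along that subsequence, $h_j/\eta_j$ converges weakly and pointwise to an analytic function $h_\infty$.

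By (A.9), $h_\infty\ne0$. It changes sign at most twice, since four points with alternating strict signs would give some $h_j$ three zeros, contrary to Lemma 1. It is also orthogonal to $1,g,g^2$. This contradicts (C) and proves (A.7).

*Step 4: $H\lesssim L+D$.* Let $P_\theta^0\in\mathcal P_0$ have the pattern probabilities of $P_\theta$ and the data distribution $\mathcal L(Y\mid R=\mathbf 1)$. Applying the functions $g_u$ cannot increase Hellinger distance. By Lemma 2 and (A.4),
$$H\le d_H(P_\theta,P^0_\theta)\le\max_r d_H\big(\mathcal L(W_O\mid R=r),\mathcal L(W_O\mid R=\mathbf 1)\big)\lesssim L+M^2+D\lesssim L+D .$$

*Step 5: $\Delta^*\lesssim H$.* We use the elementary inequality
$$|\mathbf E_Pf-\mathbf E_{P'}f|\le d_H(P,P')\big(2\mathbf E_Pf^2+2\mathbf E_{P'}f^2\big)^{1/2}. \tag{A.10}$$
Let $P\in\mathcal P_0$ have data distribution $\Pi$, and put $\delta=d_H(P_\theta,P)$. Restricting the root densities to pattern $r$ and normalizing gives
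$$d_H\big(\mathcal L_\theta(Y_O\mid R=r),\Pi_O\big)\le2\delta\big/\sqrt{\mathbf P_\theta\{R=r\}}\lesssim\delta .$$
This is trivially true if $r$ has probability zero under $P$.

The laws of $Y^{(u)}$ in any two patterns observing it are therefore within $O(\delta)$ of each other. Their fourth moments are bounded, so by (A.10) their first two moments differ by $O(\delta)$. Each $\sigma_k(u,S)$ is a contrast of these moments with bounded coefficients. Taking the infimum over $P$ gives the claim.

*Step 6: $L+D\lesssim\Delta^*$.* By (A.7), $M+D\lesssim\Delta\le\Delta^*$. It remains to bound $y=\mu_u(r)-\mu_u(\mathbf 1)$ for a pattern $r$ observing $u$.

On $\{R^{(u)}=1\}$, each pattern indicator is a signed sum of $1$ and the products $R^{(S)}$. Hence
$$|\mathbf E(Y^{(u)}\mid R=r)-\mathbf E(Y^{(u)}\mid R=\mathbf 1)|\lesssim\Delta^*.$$
Let $\xi$ have the law of $W_u$ given $R=\mathbf 1$, and write $g=g_u$. The density of $\xi$ is $\lesssim\phi$ and $y$ is bounded, so
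$$\mathbf Eg(\xi+y)^2\lesssim\mathbf Eg(N+y)^2\le e^{y^2/2}\big(\mathbf Eg(N)^4\big)^{1/2}\lesssim1 .$$
Lemma 2 and (A.10) give $|\mathbf E(Y^{(u)}\mid R=r)-\mathbf Eg(\xi+y)|\lesssim M^2+D$. Consequently, $|\mathbf Eg(\xi+y)-\mathbf Eg(\xi)|\lesssim\Delta^*$.

On the other hand, $g(x+y)-g(x)$ has constant sign in $x$, and the density of $\xi$ is uniformly positive on bounded intervals. Since $g$ is monotone and nonconstant, a sufficiently large fixed $x_0$ gives
$$|\mathbf Eg(\xi+y)-\mathbf Eg(\xi)|\gtrsim\Big|\int_{-x_0}^{x_0}\big(g(x+y)-g(x)\big)dx\Big|=\Big|\int_0^y\big(g(x_0+t)-g(-x_0+t)\big)dt\Big|\gtrsim|y| .$$
Thus $L\lesssim\Delta^*$.

Steps 4–6 prove $H\asymp\Delta^*\asymp L+D$. The remaining assertions follow from the comparison of $L$ and $M$ in Lemma 2. ∎

### A.7 Proof of Corollary 1

The total variation distance between $P^{\otimes n}$ and $P'^{\otimes n}$ is at most $\sqrt n\,d_H(P,P')$. This gives (a). Part (b) follows from Theorem 4 and (A.3), which holds uniformly on $\Theta$.

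The asymptotic calibration of our tests does not affect this comparison. Up to a constant factor in $H$, the bound in (a) only requires level control at the laws $P^0_{\theta_n}$ of Step 4. Along these laws, the fourth powers of the variables are uniformly integrable. The matrices $\Omega$ are continuous in $\theta$ and nonsingular, since $W$ has a positive density given $R=\mathbf 1$ and no margin is concentrated on two points. The proof of Theorem 1(a), with Lindeberg's theorem, shows that both tests have limiting level $\alpha$ along $P^0_{\theta_n}$.

Under the assumption of (c), $\max_ub_{uu}^2\lesssim D$ and $b_{uv}^2\lesssim M^2+b_{uu}^2$. Hence $\|B\|^2\lesssim M+D\lesssim\Delta$, and (A.3) applies.

For sharpness, take $q=2$, fix $\rho_{12}\ne0$, and let $b_{11}=\beta_n$ and $b_{12}=m_{12}\beta_n$, with all other entries of $B$ zero. Then $L=M=0$, so $H\asymp\beta_n^2\asymp\|B_n\|^2$. If $n^{1/4}\|B_n\|\to0$, part (a) bounds the power of every level $\alpha$ test by $\alpha+o(1)$. ∎
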